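\documentclass{amsart}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[margin=90pt]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\epsilon}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\pw}[1]{^{\langle #1\rangle}}

\title{Symmetry breaking and the critical depth of heavy-tailed infinitely-wide neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

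\begin{document}

\begin{abstract}
Jung, Lee, Lee, and Yang (2021) proved that a wide multi-layer perceptron with a bounded activation and symmetric heavy-tailed weights has asymptotically independent symmetric $\alpha$-stable nodes, at every depth and for all relative widths. We determine how far symmetry can be dropped after the first layer, when the activation is an odd sigmoid such as $\tanh$. For a class of weights that includes the nonnegative ones, we give a necessary and sufficient condition on the widths for the same limit to hold. With $L$ hidden layers of equal width, the threshold is $\alpha=2L/(2L-1)$. For power-law tails we also find the limit at and beyond the threshold. A Gaussian process shared by all nodes appears, and at greater depths the network outputs only its sign. For $\alpha\le1$ the stable limit holds at every fixed depth, and we find, with the sharp constant, the logarithmic depth at which it can break down.
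\end{abstract}

\maketitle

\section{Introduction}

The law of a neural network at initialization becomes tractable when its layers are very wide. With centered light-tailed weights the network approaches a Gaussian process \cite{Nea96,Han23}, and error bounds are available for weights with enough moments \cite{BR25,Cel26}. With heavy-tailed weights the limit is a stable process. Favaro, Fortini, and Peluchetti \cite{FFP20} proved this for deep networks with symmetric $\alpha$-stable (S$\alpha$S) weights. Later work added rates of convergence \cite{FFP21} and faster-growing activations \cite{BFF23}.

Our starting point is the universality theorem of Jung, Lee, Lee, and Yang \cite[Theorems 3.1 and 5.1]{JLLY21}. They consider a multi-layer perceptron (MLP) with a bounded continuous activation, whose weights in layer $\ell$ are symmetric and lie in the domain of attraction of an $\alpha_\ell$-stable law. They show that, as the smallest width tends to infinity, the nodes of each layer converge to independent S$\alpha_\ell$S processes. The depth and the relative sizes of the layers play no role.

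All of these results on deep heavy-tailed networks assume symmetric weights. A recent conjecture for recurrent networks \cite{Tou26} allows the normalized weights to be shifted by order $1/n$, where $n$ is the width. Nonnegative weights, as used in monotone networks \cite{Sil97}, are much further from symmetric: for $\alpha>1$ their normalized mean has order $n^{-1/\alpha}$. When the variance is finite, a nonzero mean correlates the nodes after a single layer (compare \cite{HK23}).

We show that heavy tails tolerate this asymmetry up to a precise depth. Take an odd sigmoid activation, $L$ hidden layers of width $n$, a symmetric first layer, and nonnegative weights with $\P(W>t)\sim t^{-\alpha}$ in all later layers. The weights are not centered.
\begin{itemize}
\item For $1<\alpha<2$, the conclusion of \cite{JLLY21} holds, with the same symmetric limit, if and only if $L<\alpha/(2\alpha-2)$. We identify the limit at every other depth (Theorem~\ref{thm:phases}).
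\item For $\alpha=1$, the critical depth is $(1+o(1))\log n/(2\log\log n)$. For $\alpha<1$, there is an explicit constant $\Lambda$ such that the critical depth is $(1+o(1))\log n/(2\log\Lambda)$ if $\Lambda>1$, while no breakdown occurs up to depth $n$ if $\Lambda<1$. Here the activation is also assumed concave on $[0,\infty)$ (Theorem~\ref{thm:log}).
\end{itemize}
The main result, Theorem~\ref{thm:main}, is an exact criterion for arbitrary widths, slowly varying corrections, and layer-dependent indices.

We use conditional characteristic functions as in \cite{FFP20,JLLY21}. The analysis of the asymmetry adapts H\'ajek's projection method \cite{Haj68} and Le Cam's Poissonization argument \cite{LeC60}. The amplification of a layer average by majority-like nodes is familiar from broadcasting on random layered graphs \cite{MMP20}, and a logarithmic escape time is typical of unstable equilibria under small noise \cite{Kif81}.

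\vspace{2mm}
\paragraph{\bf Notation} We write $u\pw{\theta}=\sgn(u)|u|^\theta$, $\xi(f)=\int f\,d\xi$, and $\|\xi\|=\sup_{|f|\le1}|\xi(f)|$. The arrow $\Rightarrow$ denotes convergence in distribution. For a vector $h=(h_j)$, we let $\bar h$ be its average, $\eta_h$ its empirical measure, and $h^{j\leftarrow u}$ the vector whose $j$-th entry is replaced by $u$. Positive constants $c,C$ may change from line to line and never depend on the widths. Inequalities are asserted for sufficiently large widths.

\section{The Model: Multi-layer Perceptrons with Asymmetric Weights}

\begin{enumerate}
\item (Activation) The function $\phi$ is odd, continuous, and nondecreasing, with $0<K:=\sup\phi<\infty$. Put $J=[-K,K]$.

\item (Weights and Biases) All parameters are independent. The biases $B^{(\ell)}_i$ have characteristic function $\exp(-|\sigma_{B^{(\ell)}}t|^{\alpha_\ell})$, where $\alpha_\ell\in(0,2]$ and $\sigma_{B^{(\ell)}}>0$. The weights $W^{(\ell)}_{ij}$ are copies of a variable $W^{(\ell)}$, and $W^{(1)}$ is symmetric. For $\ell\ge2$, either $\P(|W^{(\ell)}|>t)$ is regularly varying with index $-\alpha_\ell$, or $\alpha_\ell=2$ and $0<\E|W^{(\ell)}|^2<\infty$. Nothing is assumed about the sign of $W^{(\ell)}$.

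\item (Scaling) The hidden layers have widths $n_1,\ldots,n_L$, and layer $L+1$ is the output. As in \cite{JLLY21}, the constants $a_n=a_n(\ell)$ satisfy
\[
n\P(|W^{(\ell)}|>a_n)\to1\quad(\alpha_\ell<2),\qquad
\frac{n}{a_n^2}\int_0^{a_n}y\P(|W^{(\ell)}|>y)\,dy\to1\quad(\alpha_\ell=2).
\]
Put $V^{(\ell)}=W^{(\ell)}/a_{n_{\ell-1}}(\ell)$, and define $V^{(\ell)}_{ij}$ likewise.

\item (Hidden Layers) For $x\in\R^I$ and every $i\in\N$, let $H^{(\ell)}_i(x)=\phi(Y^{(\ell)}_i(x))$, where
\[
Y^{(1)}_i(x)=\sum_{j=1}^IW^{(1)}_{ij}x_j+B^{(1)}_i,\qquad
Y^{(\ell)}_i(x)=\sum_{j=1}^{n_{\ell-1}}V^{(\ell)}_{ij}H^{(\ell-1)}_j(x)+B^{(\ell)}_i .
\]
We fix a finite set $\cX$ of inputs and regard functions of $x$ as vectors in $\R^\cX$. Let $\cF_\ell$ be generated by the parameters of layers $1,\ldots,\ell$. The nodes of layer $\ell$ are i.i.d.\ given $\cF_{\ell-1}$.

\item (Drift and Gain) For $\ell\ge2$, the \emph{drift} of layer $\ell$ is
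\[
\lambda_\ell:=n_{\ell-1}\,\E\bigl[V^{(\ell)};\,|V^{(\ell)}|\le1\bigr].
\]
The layer is \emph{symmetric} if $W^{(\ell)}$ is symmetric, and then $\lambda_\ell=0$. It is \emph{tilted} if either
\begin{itemize}
\item $\alpha_\ell\ge1$ and $|\lambda_\ell|\to\infty$ as $n_{\ell-1}\to\infty$, or
\item $\alpha_\ell<1$ and $\P(W^{(\ell)}>t)/\P(|W^{(\ell)}|>t)\to p\ne\frac12$ as $t\to\infty$.
\end{itemize}
By Lemma~\ref{lem:rv}, a layer with nonnegative weights is always tilted, and for $\alpha_\ell>1$ a layer is tilted exactly when $\E W^{(\ell)}\ne0$. The \emph{gain} is $\gamma_\ell:=\lambda_\ell$ for symmetric or tilted layers, and $\gamma_\ell:=1+|\lambda_\ell|$ for all others. Thus $1+|\lambda_\ell|\le C|\gamma_\ell|$ unless the layer is symmetric.

\item (Limits) We follow an arbitrary sequence of widths with $\min_kn_k\to\infty$. Let $\mu_1$ be the law of $Y^{(1)}_1$ on $\R^\cX$. For $\ell\ge2$, let $\mu_\ell$ have characteristic function
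\begin{equation}\label{eq:limit}
\exp\Bigl(-|\sigma_{B^{(\ell)}}\,t\cdot\ind|^{\alpha_\ell}-(c_{\alpha_\ell}-q_\ell)\int|t\cdot\phi(y)|^{\alpha_\ell}\,\mu_{\ell-1}(dy)\Bigr).
\end{equation}
Here $c_\alpha=\pi/(2\Gamma(\alpha)\sin(\pi\alpha/2))$ for $\alpha<2$, and $c_2=1$. We set $q_\ell=(\E W^{(\ell)})^2/\E|W^{(\ell)}|^2$ if the variance is finite, and $q_\ell=0$ otherwise. When all $q_\ell$ vanish, these are the limits found in \cite{JLLY21}. The marginal of $\mu_\ell$ at $x$ is denoted by $\mu_{\ell,x}$.
\end{enumerate}

We separate each node into a shared part and a remainder $Z^{(\ell)}_i$ by writing
\begin{equation}\label{eq:split}
m_\ell:=\frac1{n_\ell}\sum_{j=1}^{n_\ell}H^{(\ell)}_j,\qquad
Y^{(\ell)}_i=\lambda_\ell m_{\ell-1}+Z^{(\ell)}_i .
\end{equation}
The remainder is always tight, by Lemma~\ref{lem:layer}. Hence $Y^{(2)}_i(x)$ diverges if $|\lambda_2|\to\infty$ and $\E H^{(1)}_1(x)\neq0$. This is why we take $\phi$ odd and the first layer symmetric.

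\section{A Sharp Criterion for $\alpha$-Stable Convergence}

For $k\le\ell$, put $D_{k,\ell}=\gamma_{k+1}\cdots\gamma_\ell$, with $D_{\ell,\ell}=1$. Define
\[
\tau_\ell:=\Bigl(\sum_{k=1}^\ell\frac{D_{k,\ell}^2}{n_k}\Bigr)^{1/2},\qquad
\rho_\ell:=|\gamma_\ell|\,\tau_{\ell-1}=\Bigl(\sum_{k=1}^{\ell-1}\frac{(\gamma_{k+1}\cdots\gamma_\ell)^2}{n_k}\Bigr)^{1/2}.
\]
The number $\rho_\ell$ measures the shared part in \eqref{eq:split}.

\begin{theorem}\label{thm:main}
\leavevmode
\begin{enumerate}[(a)]
\item If $\rho_\ell\to0$ for all $\ell=2,\ldots,L+1$, then all $q_\ell$ vanish, and for each such $\ell$ the law of $(Y^{(\ell)}_i)_{i\ge1}$ converges weakly to $\bigotimes_{i\ge1}\mu_\ell$.
\item Suppose that every layer is symmetric or tilted, and that $\ell$ is the first index with $\rho_\ell\not\to0$. Then, for every input $x$, the law of $Y^{(\ell)}_1(x)$ does not converge to $\mu_{\ell,x}$. Moreover, $(Y^{(\ell)}_1(x),Y^{(\ell)}_2(x))$ does not converge in distribution to any pair of independent random variables.
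\end{enumerate}
\end{theorem}

For a tilted layer, Lemma~\ref{lem:rv} gives $|\lambda_\ell|=n_{\ell-1}^{(1-1/\alpha_\ell)_++o(1)}$. Substituting this into $\rho_\ell$ yields the following.

\begin{corollary}
Suppose that all widths are equal and that layers $2,\ldots,L+1$ are tilted. The conclusion of Theorem~\ref{thm:main}(a) holds if
\[
\sum_{\ell=2}^{L+1}\Bigl(1-\frac1{\alpha_\ell}\Bigr)_+<\frac12,
\]
and fails if this sum exceeds $\frac12$. For a common index $\alpha$, the threshold is $\alpha=2L/(2L-1)$.
\end{corollary}

\begin{remark}
The gain is bounded if $\alpha_\ell<1$, or if $\alpha_\ell>1$ and $\E W^{(\ell)}=0$. If all layers are of these kinds, part (a) applies to every sequence of widths. No balance between the two tails is needed, so the weights need not belong to a domain of attraction. Part (a) also does not use the monotonicity of $\phi$.
\end{remark}

\begin{remark}
Relative widths now matter even for $\phi=\tanh$. Let $L=2$, and let layers $2$ and $3$ have nonnegative weights with $\P(W>t)\sim t^{-\alpha}$. The criterion reads $n_2=o(n_1^{(2-\alpha)/(2\alpha-2)})$ for $1<\alpha<2$, and $\log n_2=o(\sqrt{n_1}/\log n_1)$ for $\alpha=1$.
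\end{remark}

\vspace{2mm}
\paragraph{\bf Heuristic of the proof}
Sampling layer $k$ produces an asymmetry of order $n_k^{-1/2}$. Each later layer multiplies it by roughly its gain, and the contributions of different layers are orthogonal. This suggests the formula for $\rho_\ell$.

We cannot justify this by expanding around $\mu_\ell$. The asymmetry is polynomially small, whereas convergence in a domain of attraction can be arbitrarily slow. Instead, we measure the influence of one node on the mean of a later layer. Exact oddness removes the bias, and the influences determine the fluctuations. An upper bound on them proves (a). Their asymptotics, found in Section~\ref{sec:clt}, prove (b).

\vspace{2mm}
Fix one input, and write $H^{(k)}=(H^{(k)}_j)_{j\le n_k}$. For $h\in J^{n_k}$, let $\xi_{k+1}[h]$ be the law of $B^{(k+1)}_1+\sum_jV^{(k+1)}_{1j}h_j$. For a continuous odd $g:J\to\R$ and $k<r\le L$, define
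\[
F^g_{r,r}(h)=\eta_h(g),\qquad F^g_{k,r}(h)=\E F^g_{k+1,r}\bigl(\phi(Y_1),\ldots,\phi(Y_{n_{k+1}})\bigr),
\]
where the $Y_i$ are i.i.d.\ with law $\xi_{k+1}[h]$. Put $m^g_r=F^g_{r,r}(H^{(r)})$, so that $\E[m_r^g\mid\cF_k]=F^g_{k,r}(H^{(k)})$. We omit $g$ when it is the identity.

We use two general facts. If $H$ has independent coordinates in $J^N$, the Efron--Stein inequality \cite[Theorem 3.1]{BLM13} gives
\begin{equation}\label{eq:ES}
\Var F(H)\le\sum_{j=1}^N\E\bigl(F(H)-F(H^{j\leftarrow0})\bigr)^2 .
\end{equation}
Next, suppose that changing one coordinate changes $F$ by at most $c$. If $Y$ and $Y'$ each have independent coordinates, with laws $\xi_i$ and $\xi_i'$, then replacing the coordinates one at a time gives
\begin{equation}\label{eq:swap}
|\E F(\phi(Y))-\E F(\phi(Y'))|\le c\sum_{i=1}^N\|\xi_i-\xi_i'\|.
\end{equation}

\begin{lemma}\label{lem:influence}
Changing one coordinate changes $F^g_{k,r}$ by at most $C|D_{k,r}|/n_k$. Moreover, $\E m^g_r=0$ and $\E(m^g_r)^2\le C\tau_r^2$.
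\end{lemma}

\begin{proof}
The law $\xi_{k+1}[-h]$ is the reflection of $\xi_{k+1}[h]$, so every $F^g_{k,r}$ is odd. We prove the first assertion by downward induction on $k$. The case $k=r$ is clear.

If layer $k+1$ is symmetric, then $\xi_{k+1}[h]$ is symmetric and $F^g_{k,r}=0$. Otherwise, let $h$ and $h'$ differ in one coordinate. Lemma~\ref{lem:response}(a) gives
\begin{equation}\label{eq:TV}
\|\xi_{k+1}[h]-\xi_{k+1}[h']\|\le C|\gamma_{k+1}|/n_k .
\end{equation}
Now apply \eqref{eq:swap} with $N=n_{k+1}$ and $c=C|D_{k+1,r}|/n_{k+1}$.

Since $H^{(1)}$ is symmetric, $\E m_r^g=\E F^g_{1,r}(H^{(1)})=0$. Therefore
\begin{equation}\label{eq:martingale}
m^g_r=\sum_{k=1}^r\Bigl(F^g_{k,r}(H^{(k)})-\E\bigl[F^g_{k,r}(H^{(k)})\mid\cF_{k-1}\bigr]\Bigr).
\end{equation}
The summands are orthogonal. By \eqref{eq:ES}, applied given $\cF_{k-1}$, the $k$-th one has second moment at most $CD_{k,r}^2/n_k$.
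\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
By Lemma~\ref{lem:rv}, $\rho_\ell^2\ge\lambda_\ell^2/n_{\ell-1}\to2q_\ell$, so $q_\ell=0$.

We show by induction that the conditional law of $Y^{(k)}_1$ given $\cF_{k-1}$ converges to $\mu_k$, weakly in probability. For $k=1$ it equals $\mu_1$. Suppose the claim holds for some $k\le L$. By the conditional law of large numbers, the empirical measure of $(Y^{(k)}_j)_{j\le n_k}$ also converges to $\mu_k$. The image of $\mu_k$ under $\phi$ is symmetric. Applying Lemma~\ref{lem:layer}(a) along almost surely convergent subsequences, we obtain
\begin{equation}\label{eq:Z}
\text{the law of $Z_1^{(k+1)}$ given $\cF_k$ converges to $\mu_{k+1}$, weakly in probability.}
\end{equation}
Note that this has used only $\rho_2,\ldots,\rho_k\to0$. By Lemma~\ref{lem:influence}, $\E(\lambda_{k+1}m_k(x))^2\le C\rho_{k+1}^2\to0$ for each $x$. Together with \eqref{eq:split}, this completes the induction.

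The nodes of a layer are conditionally i.i.d. Bounded convergence of their joint characteristic functions therefore gives the product limit.
\end{proof}

\section{Fluctuations of the Layer Means}\label{sec:clt}

For a bounded odd function $G$ with a bounded derivative, define
\[
\cD_\alpha(G):=G'(0)\quad(\alpha\ge1),\qquad
\cD_\alpha(G):=(1-\alpha)\int_0^\infty G(w)\,w^{-1-\alpha}\,dw\quad(\alpha<1).
\]
Fix $\ell\le L$ and a continuous, odd, strictly increasing $g:J\to\R$. Starting from $g_{\ell,x}=g$, set
\begin{equation}\label{eq:g}
g_{k-1,x}(u):=\cD_{\alpha_k}\bigl((g_{k,x}\circ\phi)*\mu_{k,x}\bigr)\,u\pw{\alpha_k\wedge1},\qquad k=\ell,\ldots,2.
\end{equation}
Because of the bias, $\mu_{k,x}$ has an everywhere positive density. Its convolution with a bounded, nondecreasing, nonconstant function thus has a positive derivative. Hence all coefficients in \eqref{eq:g} are positive.

Let $G_1,\ldots,G_\ell$ be independent centered Gaussian vectors in $\R^\cX$ with
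\[
\E\,G_k(x)G_k(x')=\int g_{k,x}(\phi(y_x))\,g_{k,x'}(\phi(y_{x'}))\,\mu_k(dy).
\]
Every $G_k(x)$ has positive variance.

\begin{theorem}\label{thm:clt}
Suppose that layers $2,\ldots,\ell$ are symmetric or tilted, that $\rho_2,\ldots,\rho_\ell\to0$, and that $D_{k,\ell}/(\tau_\ell\sqrt{n_k})\to\omega_k$ for each $k\le\ell$. Then $\sum_k\omega_k^2=1$, and
\[
\Bigl(\frac{m_\ell^g}{\tau_\ell},\,(Z_i^{(\ell+1)})_{i\ge1}\Bigr)\Rightarrow\Bigl(\sum_{k=1}^\ell\omega_kG_k,\,(S_i)_{i\ge1}\Bigr),
\]
where the $S_i$ are i.i.d.\ with law $\mu_{\ell+1}$ and are independent of $(G_k)_k$.
\end{theorem}

\begin{proof}
The identity for the $\omega_k$ follows from the definition of $\tau_\ell$. In Steps 1 and 2 we fix $x$ and write $g_k=g_{k,x}$.

\smallskip\noindent{\bf Step 1: typical configurations.}
For $h\in J^{n_k}$, put
\[
\Delta_k(h):=d_{\mathrm{BL}}(\eta_h,\mu_{k,x}\circ\phi^{-1})+\sum_{r=k}^{\ell-1}|\lambda_{r+1}F_{k,r}(h)|,
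\]
where $d_{\mathrm{BL}}$ is the bounded Lipschitz metric. When $\Delta_k(h)$ is small, $h$ has nearly the right empirical measure and causes little expected shift in the layers up to $\ell$.

By Lemma~\ref{lem:influence}, changing one coordinate changes $\Delta_k$ by $o(1)$, uniformly in $h$. Also, $\Delta_k(H^{(k)})\to0$ in probability. Indeed, the first term was treated in the proof of Theorem~\ref{thm:main}(a), and the $r$-th summand has second moment at most $\lambda_{r+1}^2\E m_r^2\le C\rho_{r+1}^2$.

\smallskip\noindent{\bf Step 2: the influence of one node.}
Put $E_k=0$ if $D_{k,\ell}=0$, in which case $F^g_{k,\ell}=0$. Otherwise, put
\[
E_k(h):=\max_j\sup_{u\in J}\Bigl|\frac{n_k}{D_{k,\ell}}\bigl(F^g_{k,\ell}(h^{j\leftarrow u})-F^g_{k,\ell}(h^{j\leftarrow0})\bigr)-g_k(u)\Bigr|.
\]
By Lemma~\ref{lem:influence}, $E_k\le C$. We claim that, for deterministic $h$ depending on the widths, and along any subsequence,
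\begin{equation}\label{eq:claim}
\Delta_k(h)\to0\quad\text{implies}\quad E_k(h)\to0.
\end{equation}
For random $H$, it then follows that $E_k(H)\to0$ in $L^2$ whenever $\Delta_k(H)\to0$ in probability.

Clearly $E_\ell=0$. Assume \eqref{eq:claim} for $k+1$, and let $D_{k,\ell}\ne0$, so that layer $k+1$ is tilted. Let $\Delta_k(h)\to0$, and let $j$ and $u$ depend arbitrarily on the widths. Write $N=n_{k+1}$, $\xi^u=\xi_{k+1}[h^{j\leftarrow u}]$, and $\xi^0=\xi_{k+1}[h^{j\leftarrow 0}]$. The summand $r=k$ in $\Delta_k(h)$ is $|\lambda_{k+1}\bar h|$. So Lemma~\ref{lem:layer}(a) shows that both $\xi^u$ and $\xi^0$ converge weakly to $\mu_{k+1,x}$.

For $0\le i\le N$, let $H^{[i]}$ be obtained by applying $\phi$ to $N$ independent variables, the first $i$ with law $\xi^u$ and the rest with law $\xi^0$. We check that
\begin{equation}\label{eq:hybrid}
\Delta_{k+1}(H^{[i]})\to0\quad\text{in probability, uniformly in }i.
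\end{equation}
The empirical measure converges by the law of large numbers. Let $k+1\le r<\ell$. By Lemma~\ref{lem:influence} and \eqref{eq:ES}--\eqref{eq:TV},
\[
\Var F_{k+1,r}(H^{[i]})\le\frac{CD_{k+1,r}^2}{N},\qquad
\bigl|\E F_{k+1,r}(H^{[i]})-F_{k,r}(h)\bigr|\le\frac{C|D_{k,r}|}{n_k}.
\]
Thus $\lambda_{r+1}F_{k+1,r}(H^{[i]})$ has $L^2$ norm at most $\Delta_k(h)+C\rho_{r+1}$. This proves \eqref{eq:hybrid}.

Passing from $H^{[0]}$ to $H^{[N]}$ one coordinate at a time, we get
\[
F^g_{k,\ell}(h^{j\leftarrow u})-F^g_{k,\ell}(h^{j\leftarrow0})=\sum_{i=1}^N(\xi^u-\xi^0)(f_i),
\]
where
\[
f_i(y):=\E\Bigl[F^g_{k+1,\ell}\bigl((H^{[i]})^{i\leftarrow\phi(y)}\bigr)-F^g_{k+1,\ell}\bigl((H^{[i]})^{i\leftarrow0}\bigr)\Bigr].
\]
By \eqref{eq:hybrid} and the induction hypothesis, $Nf_i(y)/D_{k+1,\ell}\to g_{k+1}(\phi(y))$ uniformly in $i$ and $y$. Bounding the error by \eqref{eq:TV}, we obtain
\[
\frac{n_k}{D_{k+1,\ell}}\bigl(F^g_{k,\ell}(h^{j\leftarrow u})-F^g_{k,\ell}(h^{j\leftarrow0})\bigr)
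=n_k\E\bigl[\Phi(uV^{(k+1)})-\Phi(0)\bigr]+o(|\lambda_{k+1}|),
\]
where $\Phi(w)=\int g_{k+1}(\phi(y+w))\,\xi^0(dy)$. The functions $\Phi$ converge pointwise to $(g_{k+1}\circ\phi)*\mu_{k+1,x}$. By \eqref{eq:smooth}, they are uniformly bounded together with two derivatives. Lemma~\ref{lem:response}(b) now shows that the right-hand side is $\lambda_{k+1}(g_k(u)+o(1))$. This proves \eqref{eq:claim}.

\smallskip\noindent{\bf Step 3: projection.}
Let $R_k(h)=F^g_{k,\ell}(h)-D_{k,\ell}\,\eta_h(g_{k,x})$. Then $|R_k(h)-R_k(h^{j\leftarrow0})|\le|D_{k,\ell}|E_k(h)/n_k$. By \eqref{eq:ES} and the first two steps,
\[
\E\Var\bigl(R_k(H^{(k)})\mid\cF_{k-1}\bigr)\le\frac{D_{k,\ell}^2}{n_k}\,\E\bigl[E_k(H^{(k)})^2\bigr]=o(\tau_\ell^2).
\]
Substituting into \eqref{eq:martingale} gives $m^g_\ell(x)/\tau_\ell-\sum_k\omega_kX_k(x)\to0$ in $L^2$ for every $x\in\cX$, where
\[
X_k(x):=\frac1{\sqrt{n_k}}\sum_{j=1}^{n_k}\Bigl(g_{k,x}(H_j^{(k)}(x))-\E\bigl[g_{k,x}(H_j^{(k)}(x))\mid\cF_{k-1}\bigr]\Bigr).
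\]
Given $\cF_{k-1}$, the vector $X_k$ is a normalized sum of bounded, centered, i.i.d.\ vectors. Their covariance converges in probability to that of $G_k$, because the conditional law of $Y_1^{(k)}$ converges to the symmetric law $\mu_k$. By Taylor expansion, the conditional characteristic function of $X_k$ converges in probability to the characteristic function of $G_k$.

By \eqref{eq:Z}, the corresponding statement holds for finitely many $Z_i^{(\ell+1)}$ given $\cF_\ell$. All these limits are deterministic. Conditioning successively on $\cF_\ell,\ldots,\cF_0$ therefore proves joint convergence to independent limits.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Pass to a subsequence along which $\lambda_\ell\tau_{\ell-1}\to\rho\in[-\infty,\infty]\setminus\{0\}$ and the limits $\omega_k$ for layer $\ell-1$ exist. Theorem~\ref{thm:clt} applies to layer $\ell-1$ with $g(u)=u$. Hence $m_{\ell-1}(x)/\tau_{\ell-1}$ converges to a centered Gaussian variable $G$ of positive variance.

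If $\rho$ is infinite, then $|Y^{(\ell)}_1(x)|\to\infty$ in probability by \eqref{eq:split}. If $\rho$ is finite, then the pair converges to $(S_1(x)+\rho G,\,S_2(x)+\rho G)$. Its characteristic function is that of $\mu_{\ell,x}^{\otimes2}$ multiplied by $\exp(-\frac12\rho^2(t_1+t_2)^2\Var G)$. So its marginals differ from $\mu_{\ell,x}$, and its coordinates are dependent.
\end{proof}

\section{Limits at and beyond the Critical Depth}

In this section all widths equal $n$. Layers $2,\ldots,L+1$ have a common weight law with
\[
\P(|W|>t)\sim t^{-\alpha},\qquad1<\alpha<2,\qquad b:=\E W>0.
\]
Their common drift satisfies $\lambda\sim bn^{1-1/\alpha}$. Put $L_c=\alpha/(2\alpha-2)$ and $d=\lceil L_c\rceil$. Let $G$ be the centered Gaussian process with covariance $\E H_1^{(1)}(x)H_1^{(1)}(x')$. When $L\ge d$, let
\[
G_*(x):=G(x)\prod_{k=2}^d(\phi*\mu_{k,x})'(0).
\]

\begin{theorem}\label{thm:phases}
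Write $Y_i=Y_i^{(L+1)}$. Let the $S_i$ be i.i.d.\ with law $\mu_{L+1}$ and independent of $G$. Then, jointly over $i\ge1$ and $x\in\cX$,
\begin{align*}
Y_i(x)&\Rightarrow S_i(x)&&\text{if }L<L_c,\\
Y_i(x)&\Rightarrow S_i(x)+b^LG_*(x)&&\text{if }L=L_c,\\
\sqrt n\,\lambda^{-L}\,Y_i(x)&\Rightarrow G_*(x)&&\text{if }L_c<L<L_c+1,\\
\lambda^{-1}Y_i(x)&\Rightarrow(\phi*\mu_{L,x})\bigl(b^{L-1}G_*(x)\bigr)&&\text{if }L=L_c+1,\\
\lambda^{-1}Y_i(x)&\Rightarrow K\sgn G(x)&&\text{if }L>L_c+1.
\end{align*}
\end{theorem}

\begin{remark}
Take $\phi=\tanh$, two hidden layers, and Pareto weights with $\P(W>t)=t^{-4/3}$ for $t\ge1$. The output converges to a $\frac43$-stable process plus the independent Gaussian process $16G_*$. With four or more hidden layers, the rescaled output records only the sign of the average activation in the first layer.
\end{remark}

\begin{proof}
We have $\rho_{\ell+1}\sim\lambda^\ell/\sqrt n\sim b^\ell n^{(\ell-L_c)(1-1/\alpha)}$. So the first case follows from Theorem~\ref{thm:main}(a).

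Let $L\ge d$. Theorem~\ref{thm:clt} applies to layer $d$ with $\omega_1=1$. It gives $\sqrt n\,\lambda^{1-d}m_d\Rightarrow G_*$, jointly with the $Z_i^{(d+1)}$. In the second and third cases $L=d$, and the result follows from \eqref{eq:split}.

For the last two cases, Lemma~\ref{lem:layer}(b) gives $\lambda^{-1}Y_i-m_L\to0$ in probability. Combined with the conditional law of large numbers, it also gives the implication
\begin{equation}\label{eq:saturate}
|\lambda m_{\ell-1}(x)|\to\infty\quad\Longrightarrow\quad m_\ell(x)-K\sgn m_{\ell-1}(x)\to0,
\end{equation}
where both limits are in probability. If $L_c$ is not an integer, then $|\lambda m_d(x)|\to\infty$. Iterating \eqref{eq:saturate} proves the fifth case, since $\sgn G_*=\sgn G$.

If $L_c=d$, then $\lambda m_d\Rightarrow b^dG_*$. By \eqref{eq:Z} and the uniform continuity of $\phi$,
\[
m_{d+1}(x)-(\phi*\mu_{d+1,x})(\lambda m_d(x))\to0\quad\text{in probability.}
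\]
This proves the fourth case. The function $\phi*\mu_{d+1,x}$ is odd and strictly increasing. So the limit of $m_{d+1}(x)$ is almost surely nonzero and has the sign of $G(x)$, and \eqref{eq:saturate} again gives the fifth case.
\end{proof}

\section{Growing Depth when $\alpha\le1$}

For $\alpha\le1$ and equal widths, the criterion holds at every fixed depth. To locate the breakdown, consider infinitely many layers of width $n$ and one input $x$. Assume that all layers $\ell\ge2$ have the same nonnegative weight law, of index $\alpha\le1$, and the same bias scale $\sigma_B$. Assume also that $\phi$ is concave on $[0,\infty)$. The common drift $\lambda=n^{o(1)}$ tends to $\alpha/(1-\alpha)\in(0,\infty]$. In this section $c$ and $C$ do not depend on the layer.

For $v\in[0,K^\alpha]$, let $\mu[v]$ have characteristic function $\exp(-(\sigma_B^\alpha+c_\alpha v)|t|^\alpha)$, and put $\Psi(v)=\mu[v](|\phi|^\alpha)$. This is a continuous nondecreasing map of $[0,K^\alpha]$ into itself. By concavity of $\phi$, the ratio $\Psi(v)/(\sigma_B^\alpha+c_\alpha v)$ is nonincreasing, while $v/(\sigma_B^\alpha+c_\alpha v)$ is strictly increasing. Hence $\Psi$ has a unique fixed point $v_*$. By monotonicity, the iterates of $\Psi$ converge uniformly to $v_*$. In particular, $\mu_{\ell,x}\to\mu_*:=\mu[v_*]$ as $\ell\to\infty$. Define
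\[
\kappa:=\cD_\alpha(\phi\pw\alpha*\mu_*)>0,\qquad\Lambda_n:=\kappa\lambda,\qquad\Lambda:=\lim_{n\to\infty}\Lambda_n\in(0,\infty].
\]
When $\Lambda>1$, put $\ell_n^*:=\log n/(2\log\Lambda_n)$, which tends to infinity.

\begin{theorem}\label{thm:log}
Let $\ell_n\to\infty$ with $\ell_n\le n$, and fix $\theta\in(0,1)$.
\begin{enumerate}[(a)]
\item If $\Lambda<1$, or if $\Lambda>1$ and $\ell_n\le(1-\theta)\ell_n^*$, then the law of $(Y_i^{(\ell_n)}(x))_{i\ge1}$ converges weakly to $\bigotimes_{i\ge1}\mu_*$.
\item If $\Lambda>1$ and $\ell_n\ge(1+\theta)\ell_n^*$, then $\P(|m_{\ell_n}|\ge c)\to1$ for some $c>0$. In particular, the covariance of $H_1^{(\ell_n)}$ and $H_2^{(\ell_n)}$ stays bounded away from zero.
\end{enumerate}
\end{theorem}

\begin{remark}
For half-Cauchy weights, $\lambda\sim\log n$ and $\ell_n^*\sim\log n/(2\log\log n)$. For every $\alpha<1$, both $\Lambda<1$ and $\Lambda>1$ occur. For fixed $\phi$ and $w>0$ we have $(\phi\pw\alpha*\mu_*)(w)\le C\min(1,w/\sigma_B)$, so $\Lambda\to0$ as $\sigma_B\to\infty$. For $\phi(y)=\tanh(y/\sigma_B)$, the lower bound $v_*\ge\Psi(0)>0$ does not depend on $\sigma_B$, so $v_*\to1$ as $\sigma_B\to0$. If $S$ has characteristic function $e^{-c_\alpha|t|^\alpha}$, then dominated convergence gives
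\[
\Lambda\to\alpha\int_0^\infty\P(|S|\le w)\,w^{-1-\alpha}\,dw=\E|S|^{-\alpha}=\frac{\tan(\pi\alpha/2)}{\pi\alpha/2}>1.
\]
We do not treat the borderline case $\Lambda=1$.
\end{remark}

The proof needs a one-layer estimate that is uniform over all configurations. For $h\in J^n$, put
\[
v(h)=\frac1n\sum_j|h_j|^\alpha,\qquad s(h)=\frac1n\sum_jh_j\pw\alpha,\qquad
A(h)=\sup_{u\ge0}\bigl|\eta_h((u,\infty))-\eta_h((-\infty,-u))\bigr|.
\]
For an odd absolutely continuous function $Q$, Fubini's theorem gives
\begin{equation}\label{eq:BV}
|\eta_h(Q)|\le A(h)\int_0^K|Q'(u)|\,du.
\end{equation}
In particular, $|s(h)|+|\bar h|\le CA(h)$.

\begin{lemma}\label{lem:uniform}
There are numbers $\eps_n\to0$ and symmetric probability measures $\zeta[h]$ such that, for all $h\in J^n$ and all odd nondecreasing $f$ with $|f|\le1$,
\begin{equation}\label{eq:uniform}
\bigl|\xi[h](f)-\lambda\,\cD_\alpha(f*\zeta[h])\,s(h)\bigr|\le\eps_n\lambda A(h)+C\lambda^2/n,
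\qquad0\le\cD_\alpha(f*\zeta[h])\le C.
\end{equation}
For each such $f$ that is continuous and nonconstant, the following also hold.
\begin{enumerate}[(i)]
\item If $\lambda A(h)\to0$ and $v(h)\to v$, then $\xi[h]\to\mu[v]$ weakly and $\cD_\alpha(f*\zeta[h])\to\cD_\alpha(f*\mu[v])$.
\item If $\alpha<1$, then $\cD_\alpha(f*\zeta[h])$ is bounded away from zero, uniformly in $n$ and $h$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\beta$ be the law of the bias and $P_u$ the law of $uV$. For a probability measure $\eta$ on $J$, define the compound Poisson approximation
\[
\tilde\xi[\eta]:=\beta*\exp\Bigl(n\int(P_u-\delta_0)\,\eta(du)\Bigr),
\]
where the exponential is taken with respect to convolution. We have
\[
e^{P_u-\delta_0}-P_u=(P_u-\delta_0)^{*2}*\int_0^1(1-t)\,e^{t(P_u-\delta_0)}\,dt.
\]
Since $\beta$ is the convolution square of a symmetric stable law, Lemma~\ref{lem:response}(a) gives $\|\beta*(e^{P_u-\delta_0}-P_u)\|\le C\lambda^2/n^2$. Replacing the $n$ factors $P_{h_j}$ in turn yields $\|\xi[h]-\tilde\xi[\eta_h]\|\le C\lambda^2/n$.

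Put $\eta^t=(1-t)\eta_{-h}+t\eta_h$ and $\zeta[h]=\int_0^1\tilde\xi[\eta^t]\,dt$. Reflection exchanges $t$ and $1-t$, so $\zeta[h]$ is symmetric. Hence $G:=f*\zeta[h]$ is odd and nondecreasing. By \eqref{eq:smooth}, it is bounded by $C$ together with two derivatives, which gives the second part of \eqref{eq:uniform}. Integrating the $t$-derivative of $\tilde\xi[\eta^t](f)$ over $[0,1]$ and using oddness, we obtain the identity
\[
\tilde\xi[\eta_h](f)=\int n\,\E G(uV)\,\eta_h(du).
\]
By \eqref{eq:BV}, it remains to show that $Q(u):=n\E G(uV)-\lambda\cD_\alpha(G)u\pw\alpha$ has variation $o(\lambda)$ on $[0,K]$, uniformly in $G$. The function $u\mapsto n\E[G(uV);V>R]$ is monotone, so its variation is at most $Cn\P(V>R)$.

If $\alpha=1$, take $R=1$. The rest of $Q$ has derivative $n\E[V(G'(uV)-G'(0));V\le1]=O(1)$. So the variation of $Q$ is $O(1)=o(\lambda)$.

If $\alpha<1$, put $\nu(dw)=\alpha w^{-1-\alpha}dw$ on $(0,\infty)$. Then
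\[
\lambda\cD_\alpha(G)u\pw\alpha=\frac{\lambda(1-\alpha)}{\alpha}\int G(uw)\,\nu(dw),
\]
and the prefactor tends to $1$. For either of the measures $n\P(V\in\cdot)$ and $\nu$, the ranges $w>R$ and $w\le1/R$ contribute variation at most $C(R^{-\alpha}+R^{\alpha-1})+o(1)$. On $(1/R,R]$ the first measure converges weakly to the second, and the functions $w\mapsto wG'(uw)$ are uniformly bounded and uniformly Lipschitz. So this range contributes $o(1)$ to $Q'$, uniformly in $u$ and $G$. Letting $R\to\infty$ proves \eqref{eq:uniform}.

In the notation of \eqref{eq:cf}, the characteristic function of $\tilde\xi[\eta^t]$ at $z$ is
\[
\exp\Bigl(-|\sigma_Bz|^\alpha+\int\bigl(i\lambda zu-\chi_n(zu)+ir_n(zu)\bigr)\,\eta^t(du)\Bigr).
\]
In case (i), $\lambda\bar h\to0$ and all limit points of $\eta_h$ are symmetric. So Lemma~\ref{lem:layer}(a) and its proof show that $\xi[h]$ and $\zeta[h]$ converge to $\mu[v]$. The functions $f*\zeta[h]$ then converge pointwise with two bounded derivatives, which gives the convergence of $\cD_\alpha$.

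In case (ii), $\lambda$ is bounded, so the integrals in the exponent are equicontinuous at $z=0$. The compound Poisson factors therefore form a tight family. It follows that the densities of $\zeta[h]$ are uniformly bounded below on each compact set. Hence $G'\ge c$ on $[0,1]$, and $\cD_\alpha(G)\ge c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:log}]
Write $v_\ell,s_\ell,A_\ell$ for the values of $v,s,A$ at $H^{(\ell)}$, and put $\kappa_\ell=\cD_\alpha(\phi\pw\alpha*\zeta[H^{(\ell)}])$. Let $e_\ell$ be $n^{-1/2}$ plus the Kolmogorov distance between the empirical law of $(Y_j^{(\ell)})_{j\le n}$ and their conditional law given $\cF_{\ell-1}$. The Dvoretzky--Kiefer--Wolfowitz inequality \cite{Mas90} gives
\begin{equation}\label{eq:DKW}
\P\bigl(e_\ell>(1+t)n^{-1/2}\bigr)\le2e^{-2t^2},\qquad t>0.
\end{equation}
We may therefore work on the event that $e_\ell\le2n^{-1/2}\log n$ for all $\ell\le n$. Only such layers are considered below.

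Apply \eqref{eq:uniform} to a multiple of $\phi\pw\alpha$ and to the functions $\ind_{\{\phi>u\}}-\ind_{\{\phi<-u\}}$. After enlarging $\eps_n$, which we also take to be at least $1/\log n$, we get $A_1\le Ce_1$ and
\begin{equation}\label{eq:rec}
\begin{aligned}
|s_{\ell+1}-\lambda\kappa_\ell s_\ell|&\le\eps_n\lambda A_\ell+Ce_{\ell+1},\\
A_{\ell+1}&\le C\lambda|s_\ell|+\eps_n\lambda A_\ell+Ce_{\ell+1}.
\end{aligned}
\end{equation}

Next, for every $\eps\in(0,\frac14)$ there are $\delta>0$ and $N\in\N$ such that, for large $n$ and all $\ell>N$,
\begin{equation}\label{eq:relax}
\max_{\ell-N\le k\le\ell}\lambda A_k\le\delta\quad\Longrightarrow\quad|v_\ell-v_*|\le\eps\ \text{ and }\ |\kappa_\ell-\kappa|\le\eps\kappa.
\end{equation}
Indeed, by Lemma~\ref{lem:uniform}(i), the bound on $\kappa_\ell$ holds once $\delta$ is small and $|v_\ell-v_*|\le\eps'$, for some $\eps'\le\eps$. Choose $N$ so that the $N$-th iterate of $\Psi$ is uniformly within $\eps'/2$ of $v_*$. By the same lemma and compactness, $|v_{k+1}-\Psi(v_k)|$ is as small as we wish when $\lambda A_k\le\delta$, provided $\delta$ is small and $n$ is large. Uniform continuity of $\Psi$ now gives \eqref{eq:relax}.

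Let $T$ be the first layer with $\lambda A_T>\delta$.

\smallskip\noindent{\bf Part (a).}
By \eqref{eq:rec}, the quantity $U_\ell=|s_\ell|+\sqrt{\eps_n}A_\ell$ satisfies
\[
U_{\ell+1}\le\lambda(\kappa_\ell+C\sqrt{\eps_n})U_\ell+Ce_{\ell+1}.
\]
The multiplier is at most $C\lambda=n^{o(1)}$ for $\ell\le N$, and at most $(1+2\eps)\Lambda_n$ for $N<\ell<T$. Hence
\[
\lambda A_\ell\le n^{-1/2+o(1)}\sum_{k=0}^\ell\bigl((1+2\eps)\Lambda_n\bigr)^k\qquad\text{for }\ell\le T.
\]
Under either hypothesis of (a), a small enough $\eps$ makes the right-hand side tend to zero uniformly in $\ell\le\ell_n$. Thus $T>\ell_n$ and $\max_{\ell\le\ell_n}\lambda A_\ell\to0$. Now \eqref{eq:relax} applies with arbitrarily small $\eps$, and gives $v_{\ell_n-1}\to v_*$. By Lemma~\ref{lem:uniform}(i), the conditional law of $Y_1^{(\ell_n)}$ converges to $\mu_*$ in probability. This proves (a).

\smallskip\noindent{\bf Part (b): growth.}
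Choose $\eps$ so that $(1-2\eps)\Lambda_n\ge\Lambda_n^{1/(1+\theta/2)}$ for large $n$. Put $\bar e_\ell=2n^{-1/2}\log\ell$, and let $M$ be a large constant depending on $\eps$. Consider the conditions
\begin{equation}\label{eq:cone}
|s_\ell|\ge M\bar e_{\ell+1},\qquad A_\ell\le\eps_n^{-1/2}|s_\ell|.
\end{equation}
For fixed $\ell$, apply Theorem~\ref{thm:clt} with $g(u)=u\pw\alpha$. It shows that $\sqrt n\,\lambda^{1-\ell}s_\ell$ converges to a centered Gaussian variable. The term $k=1$ alone gives it a standard deviation of at least
\[
c\prod_{k=2}^\ell\cD_\alpha(\phi\pw\alpha*\mu_{k,x}).
\]
The factors tend to $\kappa$. Since $\Lambda>1$, this product times $\lambda^{\ell-1}$ grows at least geometrically in $\ell$, uniformly for large $n$. Also, by \eqref{eq:rec} and \eqref{eq:DKW}, $\sqrt n\,\lambda^{1-\ell}A_\ell$ is tight for fixed $\ell$.

Consequently, if we fix $\ell_0>N$ large enough, then for large $n$ the following hold with probability as close to one as we wish: \eqref{eq:cone} holds at $\ell_0$; $T>\ell_0$; and $e_\ell\le\bar e_\ell$ for all $\ell\ge\ell_0$. The last of these follows by summing \eqref{eq:DKW} with $t=\log\ell$. We work on this event.

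If $\ell_0\le\ell<T$ and \eqref{eq:cone} holds at $\ell$, then \eqref{eq:rec} and \eqref{eq:relax} give
\begin{gather*}
|s_{\ell+1}|\ge\lambda\bigl((1-\eps)\kappa-\sqrt{\eps_n}-C/M\bigr)|s_\ell|\ge(1-2\eps)\Lambda_n|s_\ell|,\\
A_{\ell+1}\le C\lambda|s_\ell|\le C_1|s_{\ell+1}|,
\end{gather*}
where $C_1$ does not depend on $\ell_0$. Since $\bar e_{\ell+2}/\bar e_{\ell+1}$ is close to $1$, condition \eqref{eq:cone} holds at $\ell+1$. So the growth continues until layer $T$. As $|s_{\ell_0}|\ge n^{-1/2}$ and $|s_\ell|\le K^\alpha$, we conclude that
\begin{equation}\label{eq:T}
T\le(1+\theta/2)\ell_n^*+O(1),\qquad\delta/\lambda<A_T\le C_1|s_T|.
\end{equation}
In particular $T<\ell_n$. It remains to show that the asymmetry persists, with a lower bound that does not depend on $\ell_0$.

\smallskip\noindent{\bf Part (b): case $\alpha=1$.}
Here $s_\ell=m_\ell$. We claim that there is $c\in(0,K)$ such that $|\xi[h](\phi)|\ge c$ whenever $\delta/\lambda<A(h)\le C_1|\bar h|$. It suffices to consider sequences along which $v(h)\to v$ and $\lambda\bar h\to z\in[-\infty,\infty]$. Necessarily $z\neq0$. If $z$ is infinite, then $|\xi[h](\phi)|\to K$ by Lemma~\ref{lem:layer}(b). If $z$ is finite, then $A(h)\to0$, and Lemma~\ref{lem:layer}(a) gives $\xi[h](\phi)\to(\phi*\mu[v])(z)\ne0$. This proves the claim.

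By \eqref{eq:T}, it follows that $|m_{T+1}|\ge c/2$. From then on, $|m_\ell|\ge c/2$ implies $|m_{\ell+1}|\ge K-o(1)\ge c/2$, again by Lemma~\ref{lem:layer}(b).

\smallskip\noindent{\bf Part (b): case $\alpha<1$.}
Now $\lambda$ is bounded and $A_\ell\le1$. So \eqref{eq:rec} gives, uniformly in $\ell$,
\[
s_{\ell+1}=\lambda\kappa_\ell s_\ell+o(1),\qquad\lambda A_{\ell+1}\le C|s_\ell|+o(1).
\]
By Lemma~\ref{lem:uniform}(ii), $\lambda\kappa_\ell\ge2c_1$ for a constant $c_1\in(0,1)$. Using \eqref{eq:T}, choose a constant $\delta_1>0$ such that $|s_T|>\delta_1$, and such that $|s_\ell|\le\delta_1$ implies $\lambda A_{\ell+1}\le\delta$.

Suppose that $|s_t|>\delta_1$, and that the sequence then spends some time in $[-\delta_1,\delta_1]$. In each of the first $N+2$ steps after $t$, its modulus is multiplied by at least $c_1$. In every further step of this excursion, \eqref{eq:relax} applies, and the modulus increases because $(1-\eps)\Lambda>1$. Thus $|s_\ell|\ge\delta_1c_1^{N+2}$ for all $T\le\ell\le n$. Applying \eqref{eq:uniform} and Lemma~\ref{lem:uniform}(ii) to $f=\phi/K$ gives $|m_{\ell_n}|\ge c$.

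\smallskip
In both cases $\E H_1^{(\ell_n)}=0$ by oddness, and $\E H_1^{(\ell_n)}H_2^{(\ell_n)}=\E m_{\ell_n}^2+O(1/n)$ by exchangeability. This gives the assertion about the covariance.
\end{proof}

\appendix

\section{Auxiliary Lemmas}

We fix one layer and omit its index. Thus $V=W/a_n$ and $\lambda=n\E[V;|V|\le1]$. The following facts depend only on $|W|$ and are classical. They follow from Pitman's expansion of the characteristic function \cite{Pit68} (see also \cite[Lemma A.2]{JLLY21}) and from Karamata's theorem \cite[Sections 1.5 and 1.6]{BGT87}. We have $a_n=n^{1/\alpha+o(1)}$ and
\begin{gather}
n\E(1-\cos uV)\to c_\alpha|u|^\alpha,\label{eq:V1}\\
\sup_nn\E\min(1,V^2)<\infty,\qquad\lim_{R\to\infty}\sup_nn\P(|V|>R)=0.\label{eq:V2}
\end{gather}
If $\alpha<1$, then for every $w>0$,
\begin{equation}\label{eq:V3}
n\P(|V|>w)\to w^{-\alpha},\qquad n\E[|V|;|V|\le w]\to\frac{\alpha}{1-\alpha}w^{1-\alpha}.
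\end{equation}
If $\alpha=1$, then $n\E[|V|;|V|\le1]$ tends to infinity and is $n^{o(1)}$. If $\alpha>1$, then $n\E[|V|;|V|>1]$ is bounded.

A nondegenerate symmetric stable law $\beta$ has a positive smooth density whose derivatives are integrable. Hence, for a bounded measurable $f$ and a probability measure $\xi$ having $\beta$ as a convolution factor, the function $G(w)=\int f(y+w)\,\xi(dy)$ satisfies
\begin{equation}\label{eq:smooth}
\|G\|_\infty+\|G'\|_\infty+\|G''\|_\infty\le C_\beta\|f\|_\infty.
\end{equation}

\begin{lemma}\label{lem:rv}
We have $\lambda^2/n\to2q$. Moreover:
\begin{enumerate}[(a)]
\item If $\alpha>1$, then $\lambda=n\E W/a_n+O(1)$.
\item If $\alpha=1$, then $|\lambda|\le n^{o(1)}$, and $\lambda\to\infty$ when $W\ge0$.
\item If $\alpha<1$, then $\lambda$ is bounded, and $\lambda\to(2p-1)\alpha/(1-\alpha)$ when the layer is tilted.
\end{enumerate}
\end{lemma}

\begin{proof}
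Parts (a) and (b) are immediate from the facts above. For (c), use \eqref{eq:V3}, and in the tilted case treat the two tails separately.

If $\E W^2<\infty$, then $a_n^2\sim n\E W^2/2$, which gives $\lambda^2/n\to2q$. Otherwise, for every $R>0$,
\[
\E[|W|;|W|\le a_n]\le R+\bigl(\P(|W|>R)\,\E[W^2;|W|\le a_n]\bigr)^{1/2}.
\]
The truncated second moment diverges. Hence $\lambda^2/n=o(n\E[V^2;|V|\le1])=o(1)$.
\end{proof}

\begin{lemma}\label{lem:layer}
Let $h_1,\ldots,h_n\in J^\cX$ be deterministic vectors, which may depend on $n$. Put $Z=B\ind+\sum_jV_jh_j-\lambda\bar h$, where $B$ is a bias and the $V_j$ are independent copies of $V$.
\begin{enumerate}[(a)]
\item If $\eta_h$ converges weakly to a symmetric measure $\eta$, then
\[
\E e^{it\cdot Z}\to\exp\Bigl(-|\sigma_B\,t\cdot\ind|^\alpha-(c_\alpha-q)\int|t\cdot u|^\alpha\,\eta(du)\Bigr).
\]
\item The laws of $Z$, over all $n$ and all $h$, form a tight family.
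\end{enumerate}
\end{lemma}

\begin{proof}
Write
\begin{equation}\label{eq:cf}
n(\E e^{iuV}-1)=i\lambda u-\chi_n(u)+ir_n(u),
\end{equation}
where $\chi_n(u)=n\E(1-\cos uV)$ and $r_n(u)=n\E[\sin uV-uV\ind_{\{|V|\le1\}}]$. Both functions vanish at zero, and $r_n$ is odd. By \eqref{eq:V2}, their parts coming from $|V|\le R$ are uniformly Lipschitz on compact sets, and their remaining parts are uniformly small for large $R$. So both families are equicontinuous on compact sets.

Since $\lambda=O(\sqrt n)$, expanding the logarithm and using \eqref{eq:V1} gives, locally uniformly in $u$,
\[
n\log\E e^{iuV}=i\lambda u-c_\alpha|u|^\alpha+\frac{\lambda^2u^2}{2n}+ir_n(u)+o(1).
\]
The third term tends to $q|u|^\alpha$, because $q=0$ unless $\alpha=2$. Now average over $u=t\cdot h_j$. The first term is cancelled by the centering of $Z$. By the Arzel\`a--Ascoli theorem, every subsequence of $(r_n)$ has a further subsequence that converges locally uniformly to an odd function. Since $\eta$ is symmetric, the average of $r_n(t\cdot h_j)$ tends to zero. This proves (a).

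For (b), the sum $\sum_j(V_j\ind_{\{|V_j|\le1\}}-\lambda/n)h_j$ is centered and has bounded variance, by \eqref{eq:V2}. Each coordinate of the remaining sum is at most $KR\,\#\{j:|V_j|>1\}$ in modulus, unless some $|V_j|>R$. This count has bounded mean, and the exceptional event has uniformly small probability for large $R$.
\end{proof}

\begin{lemma}\label{lem:response}
\leavevmode
\begin{enumerate}[(a)]
\item Let $\beta$ be a nondegenerate symmetric stable law and $P_u$ the law of $uV$. Then $\|\beta*P_u-\beta\|\le C(1+|\lambda|)/n$ for all $u\in J$.
\item Let the layer be tilted. Suppose that the functions $G_n$ are uniformly bounded together with two derivatives, and that they converge pointwise to an odd function $G$. Then, uniformly in $u\in J$,
\[
n\E[G_n(uV)-G_n(0)]=\lambda\bigl(\cD_\alpha(G)\,u\pw{\alpha\wedge1}+o(1)\bigr).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For a twice differentiable function $\Phi$ and $u\in J$, Taylor's formula on $\{|V|\le1\}$ and \eqref{eq:V2} give
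\[
\bigl|n\E[\Phi(uV)-\Phi(0)]-\lambda u\Phi'(0)\bigr|\le C(\|\Phi\|_\infty+\|\Phi''\|_\infty).
\]
With $\Phi=f*\beta$ and \eqref{eq:smooth}, this proves (a). It also proves (b) for $\alpha\ge1$, since $|\lambda|\to\infty$ and the bound on second derivatives forces $G_n'(0)\to G'(0)$.

Let $\alpha<1$. The measures $n\P(V\in\cdot)$ converge vaguely on $\R\setminus\{0\}$ to
\[
\nu(dw)=\alpha\bigl(p\ind_{\{w>0\}}+(1-p)\ind_{\{w<0\}}\bigr)|w|^{-1-\alpha}\,dw.
\]
We have $|G_n(uw)-G_n(0)|\le C\min(1,|w|)$. So, by \eqref{eq:V3}, the ranges $|w|\le1/R$ and $|w|>R$ are uniformly negligible as $R\to\infty$. On the remaining range the integrands are uniformly Lipschitz and converge uniformly. The limit, uniform in $u$, is therefore
\[
\int G(uw)\,\nu(dw)=\frac{(2p-1)\alpha}{1-\alpha}\,\cD_\alpha(G)\,u\pw\alpha.
\]
By Lemma~\ref{lem:rv}(c), the prefactor is the nonzero limit of $\lambda$.
\end{proof}

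\end{document}
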